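# A short proof of strong convergence for perturbed resolvent iterations in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ be inverse strongly monotone, $B$ maximal monotone and $S$ nonexpansive in a real Hilbert space, and suppose that some zero of $A+B$ is a fixed point of $S$. Sunthrayuth and Kumam proved that two perturbed resolvent schemes, one implicit and one explicit, converge strongly to such a point under certain conditions on the parameters. We give a short, self-contained proof of both theorems under their hypotheses. Both follow from one estimate for a single step, which holds along arbitrary sequences of points. The proof needs no preliminary bound on the iterates, no asymptotic regularity and no division into cases. It also shows that their condition $|\lambda_{n+1}-\lambda_n|\to0$ on the step sizes can be omitted.

**Keywords:** Variational inclusion; Maximal monotone operator; Nonexpansive mapping; Strong convergence; Hilbert space

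**Mathematics Subject Classification:** 47H05; 47H09; 47J25; 49J40

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence. A mapping $S:C\to C$ is *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y\in C$. Its set of fixed points is written $F(S)$.

**Definition 1.1.** For $\alpha>0$, a mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad\forall x,y\in C.$$

**Definition 1.2.** An operator $B:H\to2^H$, with domain $D(B)=\{x:Bx\ne\emptyset\}$, is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Bx$ and $v\in By$. It is *maximal monotone* if, in addition, it has no proper monotone extension. In that case, by Minty's theorem [9], the *resolvent* $J^B_\lambda=(I+\lambda B)^{-1}$ is a single-valued mapping of $H$ into $D(B)$ for every $\lambda>0$.

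The *variational inclusion problem* asks for $x\in C$ with
$$0\in Ax+Bx.\tag{1.1}$$
Its solution set is written $(A+B)^{-1}0$. Variational inequalities and equilibrium problems are special cases (see Section 4). We look for solutions of (1.1) that are also fixed points of $S$, in the following setting.

**Assumption 1.3.** $A:C\to H$ is $\alpha$-inverse strongly monotone, $B$ is maximal monotone with $D(B)\subset C$, $S:C\to C$ is nonexpansive, and $\Omega:=F(S)\cap(A+B)^{-1}0\neq\emptyset$.

In 2008, Zhang, Lee and Chan [17] obtained strong convergence to a point of $\Omega$, under suitable conditions on the parameters, for a scheme of Halpern's type [6]:
$$x_{n+1}=\alpha_nx+(1-\alpha_n)SJ^B_\lambda(x_n-\lambda Ax_n).$$
In 2010, Takahashi, Takahashi and Toyoda [14] did the same for
$$x_{n+1}=\beta_nx_n+(1-\beta_n)S\big(\alpha_nx+(1-\alpha_n)J^B_{\lambda_n}(x_n-\lambda_nAx_n)\big).$$
A related Mann-type scheme, which converges weakly, was studied by Manaka and Takahashi [8]. In 2016, Sunthrayuth and Kumam [12] placed a perturbed anchor inside the resolvent and proved the following result.

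**Theorem SK** ([12, Theorem 3.2]). *Under Assumption 1.3, let $x_1\in C$ and*
$$\begin{cases}y_n=J^B_{\lambda_n}\big(\alpha_nu_n+(1-\alpha_n)x_n-\lambda_nAx_n\big),\\ x_{n+1}=\beta_nx_n+(1-\beta_n)Sy_n,\qquad n\ge1,\end{cases}\tag{1.2}$$
*where $\{\alpha_n\},\{\beta_n\}\subset(0,1)$, $\{\lambda_n\}\subset(0,2\alpha)$ and $\{u_n\}\subset H$ satisfy*

- (C1) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- (C2) *$0<a\le\beta_n\le b<1$;*
- (C3) *$0<a'\le\lambda_n\le b'<2\alpha$, $\;|\lambda_{n+1}-\lambda_n|\to0$ and $0<a''\le\frac{\lambda_n}{1-\alpha_n}\le b''<2\alpha$;*
- (C4) *$u_n\to u'\in H$.*

*Then $\{x_n\}$ converges strongly to the unique $x^*\in\Omega$ such that*
$$\langle u'-x^*,z-x^*\rangle\le0,\qquad\forall z\in\Omega.\tag{1.3}$$

They also proved a companion theorem for an implicit scheme [12, Theorem 3.1]. Their proof of Theorem SK first bounds the iterates. It then obtains $\|x_{n+1}-x_n\|\to0$ from the resolvent identity and Suzuki's lemma [13], shows in turn that three more residuals vanish, and ends with Xu's lemma [16].

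Two shorter routes to theorems of this kind are known.

The first uses Maingé's lemma [7] and separates cases according to the monotonicity of $\|x_n-x^*\|$. It is developed by Aoyama, Kimura and Kohsaka [1], and Saejung and Yotkaew [11] express it as a lemma on real sequences. A recent lemma with a similar purpose is [2, Lemma 3.1].

The second is the closest to ours. It divides the residuals by $\alpha_n$ and moves them into the error term of Xu's lemma. One then bounds the iterates, proves that the upper limit of the error term is finite, and examines a subsequence attaining it. We recall this device from work on split fixed point problems, such as [15], and have not traced its first appearance.

In this paper we combine that device with an inequality that retains the square $\|u_n-y_n\|^2$. The error term then becomes $\|u_n-x^*\|^2$ minus a *penalized squared distance* from $u_n$ to $\Omega$. The usual compactness argument for penalty methods shows that its upper limit is at most zero. This argument uses neither the recursion nor a bound on $\{x_n\}$, so one estimate (Lemma 2.4) gives both theorems of [12] in a few lines each. No lemma of [12] is assumed, and no lemma on real sequences is quoted.

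## 2 Preliminaries

Assumption 1.3 is in force in Sections 2 and 3. Besides the existence of resolvents, we use only the following textbook facts (see [3]).

- Bounded sequences in $H$ have weakly convergent subsequences. Closed convex sets are weakly closed, and the norm is weakly lower semicontinuous.
- A nonempty closed convex set $K$ contains a unique point $P_Ku$ nearest to a given $u\in H$. It is the only $p\in K$ with $\langle u-p,z-p\rangle\le0$ for all $z\in K$.
- Banach's contraction principle, which is needed only to define the implicit scheme.

The first lemma is a standard estimate in the analysis of splitting methods (compare [4]).

**Lemma 2.1.** *Let $x,x',y,y'\in C$, $e\in Ax+By$ and $e'\in Ax'+By'$. Put $h=(x-y)-(x'-y')$. Then*
$$\langle e-e',y-y'\rangle\ge-\frac1{4\alpha}\|h\|^2.$$

*Proof.* Let $g=Ax-Ax'$. Since $B$ is monotone and $y-y'=(x-x')-h$,
$$\langle e-e',y-y'\rangle\ge\langle g,y-y'\rangle\ge\alpha\|g\|^2-\|g\|\|h\|\ge-\frac1{4\alpha}\|h\|^2.\qquad\square$$

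**Lemma 2.2.** *Let $t\in(0,1)$, $\lambda>0$, $x,x'\in C$ and $w,w'\in H$. Put*
$$y=J^B_\lambda\big(tw+(1-t)x-\lambda Ax\big),\qquad y'=J^B_\lambda\big(tw'+(1-t)x'-\lambda Ax'\big),$$
*and let $h=(x-y)-(x'-y')$ and $k=(w-y)-(w'-y')$. Then*
$$\|y-y'\|^2+t\|k\|^2+\Big(1-t-\frac\lambda{2\alpha}\Big)\|h\|^2\le t\|w-w'\|^2+(1-t)\|x-x'\|^2.\tag{2.1}$$

*Proof.* The definition of the resolvent gives
$$e:=\frac1\lambda\big[t(w-y)+(1-t)(x-y)\big]\in Ax+By,\tag{2.2}$$
and likewise for the primed points. Since $w-w'=k+(y-y')$ and $x-x'=h+(y-y')$, the right side of (2.1) equals
$$\|y-y'\|^2+t\|k\|^2+(1-t)\|h\|^2+2\lambda\langle e-e',y-y'\rangle.$$
Apply Lemma 2.1 to the last term. $\square$

The next lemma is a demiclosedness principle. We prove it by Minty's method of testing against arbitrary points [9].

**Lemma 2.3.** *The set $\Omega$ is closed and convex. Moreover, if $x_n,y_n\in C$ and $e_n\in Ax_n+By_n$ satisfy*
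$$y_n\rightharpoonup z,\qquad e_n\to0,\qquad x_n-y_n\to0,\qquad y_n-Sy_n\to0,\tag{2.3}$$
*then $z\in\Omega$.*

*Proof.* For $v\in C$ put $Rv=J^B_\alpha(v-\alpha Av)$, so that $\frac1\alpha(v-Rv)\in Av+B(Rv)$. Let $K$ be the set of those $z\in C$ such that, for all $v\in C$,
$$\langle v-Rv,Rv-z\rangle\ge-\tfrac14\|v-Rv\|^2,\qquad\langle v-Sv,Sv-z\rangle\ge-\tfrac12\|v-Sv\|^2.\tag{2.4}$$
These inequalities are affine in $z$, so $K$ is closed and convex. Taking $v=z$ gives $Rz=z=Sz$, so $K\subset\Omega$.

Now assume (2.3). Then $z\in C$ and $Sy_n\rightharpoonup z$. Fix $v\in C$. By Lemma 2.1,
$$\Big\langle\tfrac1\alpha(v-Rv)-e_n,\,Rv-y_n\Big\rangle\ge-\tfrac1{4\alpha}\|(v-Rv)-(x_n-y_n)\|^2.$$
With $h_n=(v-Sv)-(y_n-Sy_n)$, the inequality $\|Sv-Sy_n\|^2\le\|v-y_n\|^2$ reads
$$\langle h_n,Sv-Sy_n\rangle\ge-\tfrac12\|h_n\|^2.$$
In each inner product the first factor converges strongly and the second weakly. Passing to the limit gives (2.4), so $z\in K\subset\Omega$.

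Finally, for $z\in\Omega$ the constant sequences $x_n=y_n=z$, $e_n=0$ satisfy (2.3). Hence $\Omega=K$. $\square$

It follows that $x^*=P_\Omega u'$ exists and is the unique solution of (1.3). For $u'=0$ it is the element of $\Omega$ of minimum norm.

The last lemma is the core of the proof. In it, $\{x_n\}$ need not be bounded and need not satisfy any recursion.

**Lemma 2.4.** *Let $\{\alpha_n\}\subset(0,1)$, $\{\beta_n\}\subset(0,1]$, $\{\lambda_n\}$ and $\{u_n\}\subset H$ satisfy*
$$\alpha_n/\beta_n\to0,\qquad0<a'\le\lambda_n\le b'<2\alpha,\qquad u_n\to u'.\tag{2.5}$$
*Let $\{x_n\}$ be any sequence in $C$, and put $y_n=J^B_{\lambda_n}(\alpha_nu_n+(1-\alpha_n)x_n-\lambda_nAx_n)$ and $x^*=P_\Omega u'$. Then for each $\varepsilon>0$ and all sufficiently large $n$,*
$$\|Sy_n-x^*\|^2-\beta_n\|x_n-Sy_n\|^2\le(1-\alpha_n)\|x_n-x^*\|^2+\alpha_n\varepsilon.\tag{2.6}$$

*Proof.* Put $c_n=1-\alpha_n-\frac{\lambda_n}{2\alpha}$ and
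$$m_n=\|u_n-y_n\|^2+\frac{c_n}{\alpha_n}\|x_n-y_n\|^2+\frac{\beta_n}{\alpha_n}\|x_n-Sy_n\|^2.$$
Apply Lemma 2.2 with $(t,\lambda,w,x)=(\alpha_n,\lambda_n,u_n,x_n)$ and $w'=x'=x^*$. Here $y'=x^*$, because $0\in Ax^*+Bx^*$. Since $\|Sy_n-x^*\|\le\|y_n-x^*\|$, we obtain
$$\|Sy_n-x^*\|^2-\beta_n\|x_n-Sy_n\|^2\le(1-\alpha_n)\|x_n-x^*\|^2+\alpha_n\big(\|u_n-x^*\|^2-m_n\big).$$
As $u_n\to u'$, it suffices to prove that $\liminf_nm_n\ge\|u'-x^*\|^2$.

Suppose instead that $m_n\le r<\|u'-x^*\|^2$ along a subsequence. By (2.5), $\alpha_n\to0$, and both weights $c_n/\alpha_n$ and $\beta_n/\alpha_n$ tend to $+\infty$. Hence, along this subsequence and after discarding finitely many terms,
$$\|u_n-y_n\|^2\le r,\qquad x_n-y_n\to0,\qquad x_n-Sy_n\to0.$$
Thus $y_n-Sy_n\to0$, and by (2.2),
$$Ax_n+By_n\ni\frac1{\lambda_n}\big[\alpha_n(u_n-y_n)+(1-\alpha_n)(x_n-y_n)\big]\to0.$$
The subsequence of $\{y_n\}$ is bounded, so it has a weak cluster point $z$, and $z\in\Omega$ by Lemma 2.3. By weak lower semicontinuity, $\|u'-z\|^2\le r<\|u'-x^*\|^2$. This is impossible, since $x^*$ is the point of $\Omega$ nearest to $u'$. $\square$

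## 3 Main Results

### 3.1 An implicit iteration scheme

Fix $\lambda\in(0,2\alpha)$. For $t\in(0,1-\frac\lambda{2\alpha})$ and $u_t\in H$, define $S_t:C\to C$ by
$$S_tx=SJ^B_\lambda\big(tu_t+(1-t)x-\lambda Ax\big).$$
Lemma 2.2 with $w=w'=u_t$ gives $\|S_tx-S_tx'\|^2\le(1-t)\|x-x'\|^2$. So $S_t$ is a contraction, and exactly one $x_t\in C$ satisfies
$$x_t=SJ^B_\lambda\big(tu_t+(1-t)x_t-\lambda Ax_t\big).\tag{3.1}$$
The following result is [12, Theorem 3.1]. Its prototype is Browder's theorem [5].

**Theorem 3.1.** *Under Assumption 1.3, let $\lambda\in(0,2\alpha)$ and let $u_t\to u'$ as $t\to0^+$. Then the net (3.1) converges strongly, as $t\to0^+$, to $x^*=P_\Omega u'$, the unique solution of (1.3). If $u_t=0$, the limit is the minimum-norm element of $\Omega$.*

*Proof.* Let $t_n\to0^+$. Apply Lemma 2.4 with $\alpha_n=t_n$, $\beta_n=1$, $\lambda_n=\lambda$, $u_n=u_{t_n}$ and $x_n=x_{t_n}$. Since $Sy_n=x_n$, inequality (2.6) reduces to $\|x_n-x^*\|^2\le\varepsilon$. This holds for each $\varepsilon>0$ and all large $n$, so $x_{t_n}\to x^*$. $\square$

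### 3.2 An explicit iteration scheme

**Theorem 3.2.** *Under Assumption 1.3, let $\{\alpha_n\},\{\beta_n\}\subset(0,1)$, $\{\lambda_n\}$ and $\{u_n\}\subset H$ satisfy*

- (D1) *$\alpha_n/\beta_n\to0$ and $\sum_n\alpha_n(1-\beta_n)=\infty$;*
- (D2) *$0<a'\le\lambda_n\le b'<2\alpha$;*
- (D3) *$u_n\to u'\in H$.*

*Then for every $x_1\in C$ the sequence (1.2) converges strongly to $x^*=P_\Omega u'$, the unique solution of (1.3). If $u_n=0$, the limit is the minimum-norm element of $\Omega$.*

*Proof.* Put $s_n=\|x_n-x^*\|^2$ and $\gamma_n=\alpha_n(1-\beta_n)\in(0,1)$, and let $\varepsilon>0$. Expanding the square and using Lemma 2.4, we find $N$ such that, for $n\ge N$,
$$s_{n+1}=\beta_ns_n+(1-\beta_n)\Big[\|Sy_n-x^*\|^2-\beta_n\|x_n-Sy_n\|^2\Big]\le(1-\gamma_n)s_n+\gamma_n\varepsilon.$$
By induction,
$$s_{n+1}-\varepsilon\le(s_N-\varepsilon)\prod_{j=N}^n(1-\gamma_j).$$
The product tends to $0$ because $\sum_j\gamma_j=\infty$. Hence $\limsup_ns_n\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to x^*$. $\square$

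**Remark 3.3.** Theorem 3.2 contains Theorem SK. Indeed, (C1) and (C2) give $\alpha_n/\beta_n\le\alpha_n/a\to0$ and $\sum_n\alpha_n(1-\beta_n)\ge(1-b)\sum_n\alpha_n=\infty$. Condition (D2) is part of (C3), and (D3) is (C4).

The new conditions are strictly weaker. For example, they allow $\alpha_n=(n+1)^{-1}$, $\beta_n=(n+1)^{-1/2}$ and step sizes alternating between $\alpha/2$ and $\alpha$. The methods of [1, 7, 11] also avoid conditions on consecutive parameters, so we regard this weakening only as a by-product.

**Remark 3.4.** The customary error term in proofs of this type is $2\langle u_n-x^*,y_n-x^*\rangle$. It is linear in $y_n$, and one bounds the iterates in order to control it. Lemma 2.2 gives instead
$$\|u_n-x^*\|^2-\|u_n-y_n\|^2=2\langle u_n-x^*,y_n-x^*\rangle-\|y_n-x^*\|^2.$$
This is bounded above regardless of $y_n$. At the indices where it is positive, $y_n$ lies in a fixed ball, and only those indices matter. This is why one compactness argument is enough, with no separate proof that the iterates are bounded or that the upper limit is finite.

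## 4 Some applications

### 4.1 Application to variational inequalities

Let
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}.$$
The subdifferential $B$ of the indicator function of $C$ is maximal monotone [10] and has domain $C$. For $x\in C$, we have $v\in Bx$ exactly when $\langle v,y-x\rangle\le0$ for all $y\in C$. Hence $J^B_\lambda=P_C$ and $(A+B)^{-1}0=VI(C,A)$. Theorems 3.1 and 3.2 therefore give the following result, which contains [12, Theorems 4.2 and 4.3].

**Theorem 4.1.** *Let $A:C\to H$ be $\alpha$-inverse strongly monotone, let $S:C\to C$ be nonexpansive, and suppose that $\Omega=F(S)\cap VI(C,A)\ne\emptyset$. Replace the resolvents in (3.1) and (1.2) by $P_C$. Under the parameter conditions of Theorems 3.1 and 3.2 respectively, both schemes converge strongly to $P_\Omega u'$.*

### 4.2 Application to equilibrium problems

Let $\Theta:C\times C\to\mathbb R$ satisfy, for all $x,y,z\in C$:

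- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\limsup_{t\to0^+}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

Define
$$B_\Theta x=\{v\in H:\Theta(x,y)\ge\langle v,y-x\rangle,\ \forall y\in C\}$$
for $x\in C$, and $B_\Theta x=\emptyset$ otherwise. By [14], $B_\Theta$ is maximal monotone. Its resolvent $T_\lambda$ sends $x\in H$ to the unique $z\in C$ with $\Theta(z,y)+\frac1\lambda\langle y-z,z-x\rangle\ge0$ for all $y\in C$. Directly from the definition,
$$(A+B_\Theta)^{-1}0=GEP(\Theta,A):=\{x\in C:\Theta(x,y)+\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}.$$
Taking $B=B_\Theta$ in Theorems 3.1 and 3.2 gives the next result.

**Theorem 4.2.** *Let $\Theta$ satisfy (A1)–(A4), let $A:C\to H$ be $\alpha$-inverse strongly monotone, let $S:C\to C$ be nonexpansive, and suppose that $\Omega=F(S)\cap GEP(\Theta,A)\ne\emptyset$. Replace the resolvents in (3.1) and (1.2) by $T_\lambda$ and $T_{\lambda_n}$. Under the parameter conditions of Theorems 3.1 and 3.2 respectively, both schemes converge strongly to $P_\Omega u'$.*

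**Remark 4.3.** Theorems 4.7 and 4.8 of [12] are stated with $EP(\Theta)=GEP(\Theta,0)$ in place of $GEP(\Theta,A)$. For $A\neq0$ the set must be changed as above. For example, take $H=C=\mathbb R$, $\Theta=0$, $S=I$, $Ax=x-1$ and zero perturbations. Both schemes converge to $1$, whereas the minimum-norm element of $F(S)\cap EP(\Theta)=\mathbb R$ is $0$.
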